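# A Sharp Convergence and Complexity Threshold for Value-of-Information Backups in POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Flaspohler, Roy and Fisher build POMDP macro-actions from a backup that skips an observation whenever its value of information (VoI) is at most a threshold τ. We ask what this backup does as the horizon grows, and answer for every bounded threshold, fixed or redrawn at random at each step. The answer depends on one slope, determined by the law of τ, whose critical value is (1+γ)/(2γ) for discount factor γ. Below that value, the backup is a contraction. Above it, finding a stationary VoI policy is PPAD-hard in fully observed models, and convergence is undecidable with one static hidden bit. With two such bits, there is a POMDP whose stationary VoI policies exist but cannot be computed, even approximately. Every fixed τ > 0 is on the hard side for every γ. Randomization can restore convergence at no cost in the regret bound, but the threshold must range over a factor of at least (1+γ)/(1−γ).

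## 1 Introduction

A POMDP planner that ignores an observation does not have to branch on it. Flaspohler, Roy and Fisher [1] exploit this by comparing a closed-loop and an open-loop backup at each belief, and keeping the open-loop one unless it loses more than τ. Consecutive open-loop choices form macro-actions. Their analysis is for a finite horizon, and they expect much of it to extend to discounted infinite horizons.

The regret bound does extend. The existence of a limiting policy is less clear, because VoI is measured with the value function that the rule itself produces. A planner that will sense tomorrow has little reason to sense today. We therefore ask: *do VoI backups settle on a policy, and if not, how much must the threshold be softened before they do?*

Draw τ afresh at each step from a bounded law, and let ψ(x) = x·Pr(τ < x) be the expected gain collected when the VoI is x. Our main result (Theorem 5.1) is that the backups converge on every POMDP if and only if

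$$\frac{\psi(y)-\psi(x)}{y-x}<\frac{1+\gamma}{2\gamma}\qquad\text{for all }x<y. \tag{1}$$

The same constant is a computational boundary. If no slope exceeds it, damped iteration finds an approximately stationary value function. If any slope exceeds it, no algorithm can do so in general.

The constant has a simple source. Where ψ has slope λ > 1, the backup weights changes in the closed-loop value by λ and changes in the open-loop value by 1−λ. It can therefore multiply a difference of values by γ(2λ−1). We show that any factor above one suffices to undo discounting and carry out arbitrarily long computations.

## 2 Related Work

The closest work is [1] and its recent successor by Laouar, Ho and Sunberg [2], who use a relative threshold in tree search. Both bound regret at a finite horizon, and the convergence theorems of [2] concern the number of simulations at a fixed depth. Hansen, Barto and Zilberstein [3] instead charge a price for sensing, which gives an ordinary contracting Bellman equation.

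Littman and Szepesvári [4] proved convergence of generalized backups built from non-expansions. The Boltzmann backup is not of this kind and can have several fixed points [5]. For VoI backups we determine exactly how much expansion is tolerable. Cycles under backward induction are known in general-sum Markov games [6] and in models of procrastination [7]. Our first example in Section 6 uses the mechanism of [7].

Stationary equilibria of discounted general-sum games are PPAD-hard to find [8, 9]. Our instances have one agent and one reward function, and we reduce from Pure-Circuit [10]. Exact questions about discounted POMDP values are undecidable [11], but truncation approximates those values to any accuracy. Stationary VoI values turn out to be uncomputable at a fixed accuracy.

In several classes of finite-dimensional piecewise-linear systems, generic thresholds give asymptotic periodicity [12, 13]. Our constructions work on an interval of thresholds. The coincidence of a contraction boundary with a hardness boundary parallels the results of Weitz and Sly for the hard-core model [14, 15]. Threshold logic, differential signalling and counter machines [16] are classical tools.

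## 3 Planning Preliminaries

A POMDP has finite sets of states, actions and observations, rewards bounded by $R_{max}$, and a discount factor γ ∈ (0,1), which we take to be rational. Rewards are not observed. Following [1], $b^{a,z}$ is the belief after action $a$ and observation $z$, and $b^{a,*}$ is the belief when the observation is ignored. For a bounded function $V$ on beliefs, define

$$V^{OLP}(b)=\max_a\big[R(b,a)+\gamma V(b^{a,*})\big],$$

$$V^{CLP}(b)=\max_a\Big[R(b,a)+\gamma\sum_z P(z\mid b,a)V(b^{a,z})\Big],$$

and $\mathrm{VoI}_V=V^{CLP}-V^{OLP}$.

We study exact backups on a set $\mathcal G$ of beliefs closed under both updates, such as the whole simplex. When $\mathcal G$ is finite, it can serve as the belief set of a point-based method with no interpolation error.

A POMDP has *$d$ hidden bits* if its state is a pair $(q,\xi)$, the observation is $q$, and $\xi\in\{0,1\}^d$ never changes. We write $x^+=\max(x,0)$ and set $\operatorname{sgn}0=0$.

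## 4 Generating Stationary VoI Policies

### 4.1 Fixed and Random Thresholds

A *VoI rule* is a probability law for τ on a bounded interval $[0,\bar\tau]$. At each step the planner draws τ independently and senses if the VoI exceeds it. The expected value obeys

$$\hat{\mathcal H}V=V^{OLP}+\psi(\mathrm{VoI}_V),\qquad \hat V_h=\hat{\mathcal H}\hat V_{h-1},\qquad \hat V_{-1}=0. \tag{2}$$

Thus $\hat V_0(b)=\max_aR(b,a)$. For a fixed τ, this is the backup in Eq. 5 of [1].

The function ψ is nondecreasing and left-continuous. It vanishes for $x\le0$ and equals $x$ for $x>\bar\tau$. Let $\Lambda\in[1,\infty]$ be the supremum of the slopes of its chords, and put

$$\Lambda^*=\frac{1+\gamma}{2\gamma},\qquad \kappa=\gamma(2\Lambda-1).$$

Then κ > 1 exactly when $\Lambda>\Lambda^*$. A fixed τ > 0 makes ψ jump, so Λ = ∞.

### 4.2 Stationary Value Functions

A discontinuous backup may have no fixed point. We therefore allow the planner to randomize when the VoI equals τ. This fills the jumps of ψ and gives the curve

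$$\Gamma=\{(x,y):\psi(x)\le y\le\psi(x+)\}.$$

A bounded $V$ is *ε-stationary* if, for every $b\in\mathcal G$, the point $\big(\mathrm{VoI}_V(b),\,V(b)-V^{OLP}(b)\big)$ is within ε of Γ in the maximum norm. It is *stationary* if ε = 0. A stationary $V$ is the value of a horizon-independent policy that obeys the rule with respect to its own value function.

For each $t$, exactly one point $(x,y)\in\Gamma$ has $x+y=t$. Its height $Y(t)=y$ is nondecreasing and 1-Lipschitz. Our algorithmic upper bounds assume that $Y$ can be evaluated to any precision in polynomial time, as it can for a fixed rational τ. The lower bounds need no such assumption.

**Proposition 4.1.** *A stationary function exists for every rule and POMDP. For an explicitly given finite $\mathcal G$, finding an ε-stationary function is in PPAD. If $\rho=\sup_x(x-\psi(x))$, every stationary $V$ satisfies*

$$V^*-\frac{\rho}{1-\gamma}\le W_\rho\le V\le V^*,$$

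*where $V^*$ is the optimal value and $W_\rho$ is the optimal value when each observation used costs ρ.*

*Proof.* With $x=\mathrm{VoI}_V(b)$ and $y=V(b)-V^{OLP}(b)$, define $\Phi V(b)=V^{OLP}(b)+Y(x+y)$. Since $Y(x+\psi(x))=\psi(x)$, the number $\Phi V(b)$ lies between $V(b)$ and $\hat{\mathcal H}V(b)$. The latter is a convex combination of $V^{OLP}(b)$ and $V^{CLP}(b)$. Hence Φ preserves the cube $\|V\|_\infty\le R_{max}/(1-\gamma)$.

Each coordinate of Φ depends continuously on finitely many coordinates. The Schauder–Tychonoff theorem, in the product topology, gives a fixed point. Since $(x+y-Y(x+y),\,Y(x+y))\in\Gamma$, the bound $\|\Phi V-V\|_\infty\le\varepsilon$ implies ε-stationarity. For finite $\mathcal G$, we thus need an approximate Brouwer fixed point of a polynomial-time computable, 5-Lipschitz map. This problem is in PPAD [17].

Finally, a stationary $V$ satisfies

$$\max(V^{OLP},V^{CLP}-\rho)\le V\le\max(V^{OLP},V^{CLP}).$$

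The outer expressions are monotone contractions in $V$, with fixed points $W_\rho$ and $W_0=V^*$. Iterating them gives $W_\rho\le V\le V^*$. Sensing at every step costs $\rho/(1-\gamma)$, which gives the remaining inequality. □

**Method Summary.** Stationary VoI policies always exist and have bounded regret. One may try to reach them by iterating Eq. 2, or solve for them directly. We now determine when each approach works.

## 5 Analysis

**Theorem 5.1.** *Fix γ and a VoI rule.*

1. *The iterates $\hat V_h$ converge on every POMDP if and only if Eq. 1 holds. They then converge uniformly to the unique stationary function, with error $O(\kappa^h)$ if $\Lambda<\Lambda^*$.*
2. *If $\Lambda\le\Lambda^*$, an ε-stationary function can be computed for every rational POMDP and ε > 0. For finite $\mathcal G$, the time is polynomial in the input size and $R_{max}/((1-\gamma)\varepsilon)$.*
3. *If $\Lambda>\Lambda^*$, there is a constant ε > 0 for which the following hold.*
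   - *(a) Finding an ε-stationary function is PPAD-hard, even for fully observed models with finite $\mathcal G$ and rewards bounded by a constant.*
   - *(b) Given a rational POMDP with one hidden bit and a rational belief $b_0$, it is undecidable whether $\hat V_h(b_0)$ converges.*
   - *(c) There is a rational POMDP with two hidden bits on which no ε-stationary function is computable.*

The positive statements follow from Lemma 5.2. For the negative ones, Lemma 5.3 encodes networks of equations in a POMDP, Lemma 5.4 builds an amplifier from the rule, and Lemma 5.5 combines them into logic gates.

### 5.1 Backup Error Below the Critical Slope

**Lemma 5.2.** *If $\Lambda<\infty$, then $\hat{\mathcal H}$ is κ-Lipschitz in the supremum norm. If Eq. 1 holds, then $\|\hat V_h-V\|_\infty\to0$ for every stationary $V$.*

*Proof.* Let $D=\|V-V'\|_\infty$ and fix $b$. The open-loop and closed-loop values of $V$ and $V'$ at $b$ differ by amounts $\Delta_o,\Delta_c\in[-\gamma D,\gamma D]$. Thus

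$$\hat{\mathcal H}V(b)-\hat{\mathcal H}V'(b)=\Delta_o+\theta(\Delta_c-\Delta_o), \tag{3}$$

where θ ∈ [0,Λ] is the slope of a chord over an interval of length $|\Delta_c-\Delta_o|$. Take θ = 0 if that length is zero. The magnitude of Eq. 3 is at most $\gamma D(|1-\theta|+\theta)\le\kappa D$.

Now assume Eq. 1, so that ψ is continuous. For $t>0$, let $\Lambda_t$ be the supremum of slopes over intervals of length at least $t$. By subdivision, lengths in $[t,2t]$ suffice. Intervals missing $[0,\bar\tau]$ give slope 0 or 1, and the others form a compact family. Hence $1\le\Lambda_t<\Lambda^*$.

Treating long and short intervals separately in Eq. 3 gives

$$\|\hat{\mathcal H}V-\hat{\mathcal H}V'\|_\infty\le\max\{\gamma(2\Lambda_t-1)D,\ \gamma D+\Lambda^*t\}.$$

A stationary $V$ is a fixed point of $\hat{\mathcal H}$, by continuity of ψ. Since $\gamma(2\Lambda_t-1)<1$ and the iterates are bounded, $\limsup_h\|\hat V_h-V\|_\infty\le\Lambda^*t/(1-\gamma)$. Let $t\to0$. □

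### 5.2 Encoding Networks in a POMDP

Put $\beta(n)=2^n/(1+2^n)$ and $\theta(n)=(1+\beta(n))/3\in(1/3,2/3)$. A *value network* has a finite set $Q$ of nodes and variables $X(q,j)$ for $q\in Q$ and $j\in\mathbb Z^d$. Each node has one of the four equations below. The letters $u,w$ denote nodes, $r,c$ denote constants, $e_i$ is a unit vector, and an omitted second argument is $j$.

| Node | Equation for $X(q,j)$ |
|---|---|
| Linear | $r_0+\sum_i r_i\beta(j_i)+\frac\gamma3\big(X(u_1)+X(u_2)+X(u_3)\big)$ |
| Max | $\max\{\gamma X(u),\ r+\gamma X(w)\}$ |
| Probe, $u\ne w$ | $\gamma\theta(j_i)X(u,j+e_i)+\gamma(1-\theta(j_i))X(w,j-e_i)$ |
| VoI, $w\ne w'$ | $r+\gamma X(u)+\psi\big(c+\frac\gamma2(X(w)+X(w'))-\gamma X(u)\big)$ |

A VoI equation *holds within ε* if it is satisfied after replacing its term ψ(x) by some $y$ with $(x,y)$ within ε of Γ. For the other equations, the phrase means additive error at most ε.

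**Lemma 5.3.** *Every value network has an associated POMDP with $d$ hidden bits, and beliefs labelled $(q,j)$, with the following properties.*

- *For ε ≤ 1, the values of any ε-stationary function at these beliefs satisfy the equations within 2ε.*
- *For $h\ge1$, the equations hold exactly with $\hat V_h$ on the left and $\hat V_{h-1}$ on the right. This is also true for $h=0$, except that a VoI node starts at $r+c^+$.*

*Proof.* The states are $(q,\xi)\in Q\times\{0,1\}^d$. Each node owns one or two actions.

- A linear node's action pays $r_0+\sum_i r_i\xi_i$ and moves to a uniformly chosen entry of $(u_1,u_2,u_3)$.
- A max node has one action that pays 0 and moves to $u$, and one that pays $r$ and moves to $w$.
- A probe node's action pays 0. It moves to $u$ with probability $(1+\xi_i)/3$, and otherwise to $w$.
- A VoI node has one action that pays $r$ and moves to $u$, and one that pays $r+c$ and moves uniformly to $w$ or $w'$.

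Let $\bar r$ bound the magnitudes of these rewards, and set

$$U=\frac{\bar r+\bar\tau+2}{1-\gamma},\qquad M=\frac{12U}{\gamma}.$$

An action used at a node other than its owner has the same transition law, but pays $-M$. Call an action *quiet* if its destination is deterministic, and *noisy* otherwise.

In the *pure* belief $(q,j)$, the node is $q$ and the bits are independent with means $\beta(j_i)$. A probe multiplies the odds of one bit by 2 or by 1/2. Hence closed-loop successors of pure beliefs are pure, as are open-loop successors under quiet actions.

The open-loop successor under a noisy action is *mixed*. Each node has probability at most 2/3 in it, and the law of ξ is unchanged. Transitions do not depend on the current node, so the pure and mixed beliefs together form a closed set $\mathcal G$.

On Γ we have $(x-\bar\tau)^+\le y\le x^+$. An ε-stationary $V$ therefore satisfies

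$$V^{CLP}-\bar\tau-2\le V\le\max(V^{OLP},V^{CLP})+2.$$

Taking suprema gives $V\le U$ on $\mathcal G$. Taking infima over pure beliefs, using an owned action, gives $V\ge-U$ there. At a mixed belief, every action has expected reward at most $\bar r-M/3$, so $V\le U-M/3$.

Now consider a pure belief. Each owned action is worth at least $-U$ in closed loop, and a quiet one is worth the same in open loop. An action owned by another node is worth at most $-3U$ in either mode. A noisy action taken in open loop is worth at most $\bar r+\gamma(U-M/3)\le-3U$. There are three cases.

- If all owned actions are quiet, the VoI is zero, and $V$ is within 2ε of $V^{OLP}=V^{CLP}$.
- If the only owned action is noisy, the VoI is at least $2U>\bar\tau+1$, and $V$ is within 2ε of $V^{CLP}$.
- At a VoI node, $V^{OLP}=r+\gamma V(u,j)$ and the VoI is $x^+$, where $x$ is the argument of ψ in the table. If $x\ge0$, the claim is the definition of ε-stationarity. If $x<0$, it follows from $|V-V^{OLP}|\le2\varepsilon$ and $(x,0)\in\Gamma$.

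This proves the first property. The same bounds hold for every $\hat V_h$, $h\ge0$, by induction, and the same cases give exact equations for $h\ge1$. Finally, $\hat V_0(q,j)$ is the largest expected reward of an owned action. □

### 5.3 Amplifying Value Differences

A *wire* is an ordered pair of nodes, called its rails. If their values are $(P,N)$, its *signal* is $D=P-N$. We use two operations on wires.

A *clip at level $a$* consists of max nodes with values

$$P'=\gamma\max(P,N-a),\qquad N'=\gamma\max(N,P-a).$$

Its output signal is γ times the projection of $D$ onto $[-a,a]$.

An *amplifier stage centred at $c$* consists of VoI nodes with values

$$P'=\gamma N+\psi(c+\gamma D),\qquad N'=\gamma P+\psi(c-\gamma D).$$

To meet the requirement $w\ne w'$, we keep two copies of each rail entering a stage. A new plus rail takes $u$ to be the first copy of the old minus rail, and $w,w'$ to be the copies of the old plus rail. The new minus rail is symmetric. When the copies agree, the output signal is the odd function

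$$\varphi_c(D)=\psi(c+\gamma D)-\psi(c-\gamma D)-\gamma D.$$

**Lemma 5.4.** *If $\Lambda>\Lambda^*$, there is a rational $A>0$ such that, for every $\eta\in(0,A)$, some finite chain of stages with rational centres and some $\varepsilon_1>0$ have the following property. Suppose that, for some real $m$, the plus inputs are within $\varepsilon_1$ of $m\pm\eta$ and the minus inputs are within $\varepsilon_1$ of $m$. If all equations of the chain hold within $\varepsilon_1$, its output signal $D$ satisfies $\pm D\ge A/2$.*

*Proof.* Choose $x_1<x_2$ whose chord has slope $\lambda_2>\Lambda^*$, and fix $\lambda_1\in(\Lambda^*,\lambda_2)$. For $y>0$, monotonicity gives

$$\int_{x_1-y}^{x_2+y}\big[\psi(c+y)-\psi(c-y)\big]\,dc=\int_{x_2}^{x_2+2y}\psi-\int_{x_1-2y}^{x_1}\psi\ \ge\ 2y\lambda_2(x_2-x_1).$$

Choose a rational $A>0$ with $\lambda_2(x_2-x_1)/(x_2-x_1+2A)\ge\lambda_1$. For every $y\le A$, the integrand is at least $2y\lambda_1$ on a set of positive measure. Since ψ has countably many discontinuities, this set contains a $c$ for which ψ is continuous at both $c\pm y$.

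Taking $y=\gamma D$, we obtain for each $D\in(0,A)$ such a centre with

$$\varphi_c(D)\ge\gamma(2\lambda_1-1)D.$$

The factor exceeds one and does not depend on $D$. Starting from η, add stages until the signal is at least $A$.

It remains to allow errors. Subtracting $\gamma^i m$ from the nodes of stage $i$ reduces to $m=0$. The exact calculation evaluates ψ only at continuity points. By induction over the stages, all node values therefore approach their exact values as the errors tend to zero. So the output is at least $A/2$ for some positive tolerance. Use half of that tolerance to round the centres to rationals, and call the other half $\varepsilon_1$. The case $-\eta$ follows by exchanging the rails. □

### 5.4 Chaining Amplifiers into Gates

A *sign network* has finitely many gates $g$, with variables $x_g(j)$ for $j\in\mathbb Z^d$. The input $z_g(j)$ of a gate has one of two forms:

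- an integer affine function of $\beta(j_1),\dots,\beta(j_d)$, called the bias, plus at most three terms $\pm x_{g'}(j)$;
- a *shift* $x_{g'}(j\pm e_i)$.

Its *run* starts at $x^0=0$ and follows $x^{t+1}=\operatorname{sgn}z(x^t)$. The run is *clean* if every input that occurs is zero or has magnitude at least 1/2.

**Lemma 5.5.** *If $\Lambda>\Lambda^*$, there are constants $\varepsilon,\nu>0$ and $\ell\in\mathbb N$, depending only on γ and the rule, with the following property. Every sign network can be converted in polynomial time into a rational POMDP with $d$ hidden bits and a wire $(g^+,g^-)$ for each gate. Decode a value function by*

$$x_g(j)=\big(V(g^+,j)-V(g^-,j)\big)/\nu .$$

1. *If $V$ is ε-stationary, then $|x_g(j)|\le5/4$, and $\pm z_g(j)\ge1/2$ implies $\pm x_g(j)\ge3/4$.*
2. *If the run is clean, $\hat V_h$ decodes to $x^{\lfloor(h+1)/\ell\rfloor}$. If also $x^{T+1}=x^T$ for some $T$, then $\hat V_h$ converges at every pure belief.*

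*Proof.* Set $\nu=\gamma A/2$ and $\eta=\gamma^2\nu/6$. Add a linear node $o$ with zero reward that leads to itself. Build each gate from four parts.

1. **Input.** For the first form of input, use two linear nodes. Each term contributes one rail of its wire to each node, in the order given by its sign. Unused entries point to $o$. The plus node receives $\gamma\nu/3$ times the bias as reward. The signal is $\gamma\nu z/3$.

   For a shift, use two probe nodes that lead to the two source rails in the desired direction and to $o$ in the other. The signal is $\gamma\nu\theta' z$ with $\theta'>1/3$.
2. **Clip** at level $\gamma\nu/6$. The signal becomes $\pm\eta$ if $\pm z\ge1/2$, and zero if $z=0$.
3. **Amplify** with the chain of Lemma 5.4.
4. **Clip** at level $A/2$, reading the first copies of the rails. The result is the wire $(g^+,g^-)$.

Let ℓ be the number of layers, which is the same for all gates, and apply Lemma 5.3.

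For an ε-stationary $V$, the last clip gives $|x_g|\le1+4\varepsilon/\nu$ whatever its input. If $\pm z\ge1/2$, the signal after the first clip is within 8ε of $\pm\eta$, and copies of a rail agree within 4ε. For small enough ε, Lemma 5.4 applies, and the last clip gives $\pm x_g\ge1-4\varepsilon/\nu$. Requiring also $\varepsilon\le\nu/16$ proves the first claim.

Under iteration, copies agree exactly. All signals vanish at $h=-1$. Clips and amplifier stages preserve a zero signal, including at $h=0$, when all nodes of a stage equal $c^+$. Gate outputs are therefore zero for $h\le\ell-2$. For $h\ge\ell-1$, a gate outputs exactly $\nu\operatorname{sgn}z$, with $z$ evaluated at horizon $h-\ell$. Induction gives the decoding formula.

If the run becomes constant, so do the signals on all internal wires. Each node equation has the form γ times a fixed convex combination of node values, plus a bounded term determined by rewards and incoming signals. From some horizon on, the iteration on pure beliefs is thus one fixed affine γ-contraction, and it converges. □

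**Analysis Summary.** Below the critical slope, value differences shrink. Above it, they can be restored to a fixed size after every logical operation. It remains to choose the sign networks.

*Proof of Theorem 5.1.*

**Part 1.** Lemma 5.2 and Proposition 4.1 give sufficiency, uniqueness and the rate.

If $\Lambda>\Lambda^*$, apply Lemma 5.5 to a single gate with $z=1-x$. Its run alternates between 0 and 1, so the iterates do not converge.

In the remaining case, $\Lambda=\Lambda^*$ and some chord attains this slope. Then ψ is affine with slope $\Lambda^*$ near some point $c$. Apply Lemma 5.3 to two copies each of the VoI nodes

$$P'=r+\gamma P+\psi(c-\gamma D),\qquad N'=\gamma N+\psi(c+\gamma D),$$

fed back into themselves. For small $r>0$, we get $D_0=r$ and $D_h=r+\gamma(1-2\Lambda^*)D_{h-1}=r-D_{h-1}$. The signal alternates between $r$ and 0.

**Part 2.** Put $B=R_{max}/(1-\gamma)$, assume $\varepsilon\le B$, and let $\delta=\varepsilon/(4B)$. By Lemma 5.2, $(1-\delta)\hat{\mathcal H}$ is a $(1-\delta)$-contraction of the cube of radius $B$. After $n=\lceil\delta^{-1}\ln(1/\delta)\rceil$ iterations from zero, the result $W$ satisfies

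$$\|W-\hat{\mathcal H}W\|_\infty\le(1-\delta)^nB+\delta B\le\varepsilon/2.$$

Each $W(b)$ is computed by a lookahead of depth $n$, or by $n$ sweeps when $\mathcal G$ is finite. The Lipschitz function ψ is evaluated from $Y$ by bisection. Rounding errors accumulate at most additively, and the remaining ε/2 absorbs them.

**Part 3(a).** A Pure-Circuit instance has variables with values in $\{0,1,\bot\}$, each the output of exactly one gate. There are two kinds of gate.

- NOR has two inputs. It must output 1 if both are 0, and 0 if either is 1.
- PURIFY has one input and two outputs. At least one output must be Boolean, and both must equal the input if it is Boolean.

Finding a satisfying assignment is PPAD-complete [10].

Take $d=0$. Represent NOR by $z=-x-x'-1$, and the outputs of PURIFY by $z=2x+1$ and $z=2x-1$. Read $x\ge3/4$ as 1, $x\le-3/4$ as 0, and anything else as ⊥.

We check the constraints using Lemma 5.5(1). For NOR, two zeros give $z\ge1/2$, and a one gives $z\le-3/4+5/4-1=-1/2$. For PURIFY, a Boolean input gives both expressions its sign, with magnitude at least 1/2. For any input, one of the two has magnitude at least 1. So every ε-stationary function yields a solution.

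The rewards come from a fixed finite set, and $|\mathcal G|$ is at most the number of states plus the number of actions.

**Part 3(b).** Take a Turing machine started on a blank tape. Without affecting whether it halts, arrange that it never writes a blank, moves at every step, and revisits cell 0 infinitely often if it runs forever.

Encode the content of a cell, including any head state, by a bit vector $y(j)$, with blank encoded as zero. One step of the machine is a Boolean map

$$y(j)\leftarrow f\big(y(j-1),y(j),y(j+1),I(j)\big),\qquad I(j)=\mathbf 1[j=0].$$

Here $f$ creates the initial head when it sees three blanks and $I=1$, and otherwise ignores $I$. It leaves halted configurations fixed, and $f(0)=0$.

Take $d=1$. We have $\beta(-1)=1/3$, $\beta(0)=1/2$ and $\beta(1)=2/3$. The inputs $12\beta(j)-5$ and $12\beta(j)-7$ therefore have magnitude at least 1, and differ in sign only at $j=0$. A gate reading the difference of their signs equals zero for $t<2$ and $I(j)$ afterwards.

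On Boolean values, bias-free gates compute

$$x\vee x'=\operatorname{sgn}(x+x'),\qquad x\wedge\neg x'=\operatorname{sgn}\big((x\vee x')-x'\big),$$

and hence also $x\wedge x'=x\wedge\neg(x\wedge\neg x')$. Since $f(0)=0$, every minterm of every output bit contains a positive literal. These operations therefore compute $f$.

Use shifts to read the neighbouring cells, and pad with copying gates to obtain a layered circuit of depth $n$ whose last layer is $y$ itself. The run is clean, and $y^t=0$ for $t<n$. Each residue class of times modulo $n$ simulates the machine.

If the machine halts, the run becomes constant, and $\hat V_h(q,0)$ converges for every node $q$. Otherwise, some bit of $y(0)$ changes infinitely often, so the value of one of its rails fails to converge. Finitely many convergence queries would thus decide halting.

**Part 3(c).** Let $K_+$ and $K_-$ be disjoint computably enumerable sets that no computable set separates. By Minsky's simulation theorem [16], some two-counter machine, started at $(2^n,0)$, accepts for $n\in K_+$ and rejects for $n\in K_-$.

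Take $d=2$, let $j$ hold the counters, and give each instruction $g$ a gate.

- Accepting and rejecting instructions have $z_g=1$ and $z_g=-1$, respectively.
- An increment or decrement of counter $i$, followed by instruction $g'$, has $z_g(j)=x_{g'}(j\pm e_i)$.
- A test that goes to $g'$ if $j_i>0$, and to $g''$ otherwise, uses auxiliary gates $t,u,w$:

$$z_t=12\beta(j_i)-7,\quad z_u=x_{g'}+x_t-1,\quad z_w=x_{g''}-x_t-1,\quad z_g=x_u+x_w+1.$$

Let $V$ be ε-stationary, and say that a variable *reads* ±1 if it is within 1/4 of that value. Suppose $j_i>0$ at a test. By Lemma 5.5(1), $x_t$ reads 1, and $x_w$ reads −1 whatever the value of $x_{g''}$. If $x_{g'}$ reads ±1, then so do $x_u$ and $x_g$. The case $j_i=0$ is symmetric, and shifts also preserve readings.

Induct backward along a halting computation. The initial instruction at $(2^n,0)$ reads ±1 whenever $n\in K_\pm$. Computing $V$ to within ν/4 at its two rails would separate $K_+$ from $K_-$, which is impossible. □

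**Remarks.** The value of a computable policy is computable by truncation. In part 3(c), therefore, no stationary VoI *policy* is computable.

For a fixed τ > 0, the constructions for part 3 work unchanged for all nearby thresholds. Take $\bar\tau=2\tau$, and note that Lemma 5.4 uses ψ only near finitely many points different from τ.

In part 3(a), the law of the next state depends only on the action. The open-loop contraction coefficient $k$ of [1] is then zero.

## 6 Examples

### 6.1 A Three-State Cycle

Take one VoI node with $u=q$, $r=0$ and $c=1$, whose nodes $w,w'$ are absorbing with zero reward. The agent may wait, or collect a unit reward by an action whose outcome it must observe. By Lemma 5.3, its value obeys

$$X_0=1,\qquad X_h=\gamma X_{h-1}+\psi(1-\gamma X_{h-1}).$$

For fixed $\tau\in(1-\gamma,1)$, the values cycle through $1,\gamma,\dots,\gamma^{m-1}$, where $m$ is the least integer with $\gamma^m<1-\tau$. At horizon $h\ge m$, the agent waits in open loop for $h\bmod m$ steps before sensing. With γ = 0.99 and τ = 1/2, the macro-action length runs through $0,\dots,68$ forever.

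The only stationary value is $(1-\tau)/\gamma$. Its policy senses with probability $(1-\gamma)(1-\tau)/(\gamma\tau)\in(0,1)$, so no deterministic stationary VoI policy exists.

### 6.2 How Much Randomization Is Needed

A threshold uniform on $[\tau_1,\tau_2]$ has $\Lambda=1+\tau_2/(\tau_2-\tau_1)\ge2$. Every uniform law is therefore on the hard side when γ > 1/3. Other laws do better, but only if they are widely spread.

**Corollary 6.1.** *Let $0<\tau_1<\tau_2$. If $\tau_2/\tau_1<(1+\gamma)/(1-\gamma)$, then Theorem 5.1(3) applies to every rule supported on $[\tau_1,\tau_2]$. If $\tau_2/\tau_1>(1+\gamma)/(1-\gamma)$, then the rule*

$$\Pr(\tau<x)=\frac{1-\tau_1/x}{1-\tau_1/\tau_2},\qquad \tau_1\le x\le\tau_2,$$

*converges geometrically on every POMDP, and its limit has regret at most $\tau_1/(1-\gamma)$.*

*Proof.* Every rule on this interval has $\psi(\tau_1)=0$ and $\psi(\tau_2+)=\tau_2$. Hence $\Lambda\ge\tau_2/(\tau_2-\tau_1)$, which exceeds $\Lambda^*$ in the first case.

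The displayed rule makes ψ affine on $[\tau_1,\tau_2]$. It has $\Lambda=\tau_2/(\tau_2-\tau_1)$, which is below $\Lambda^*$ in the second case, and $\rho=\tau_1$. Apply Theorem 5.1 and Proposition 4.1. □

The regret bound is the same as for the fixed threshold $\tau_1$. At the discount factor 0.99 used in [1], the critical ratio is 199.

## 7 Conclusion

The slope (1+γ)/(2γ) determines both whether VoI backups always converge and whether their stationary values can be approximated. Fixed positive thresholds always exceed it, while Corollary 6.1 gives a convergent replacement with the same regret bound.

The lower bounds are worst-case statements about the policies that the rule defines. They do not contradict the finite-horizon guarantees of [1], or prevent finding near-optimal policies by other means. We have not treated unbounded threshold laws, the relative threshold of [2], or point-based interpolation error.

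## Broader Impact

A planner that decides when to ignore its sensors should behave predictably. With a fixed VoI threshold, changing an already long horizon by one step can change that decision. Designers who need a stable sensing policy can check Eq. 1 without knowing the model.

## References

[1] G. Flaspohler, N. Roy, J. W. Fisher III. Belief-dependent macro-action discovery in POMDPs using the value of information. NeurIPS, 2020.

[2] Z. Laouar, Q. H. Ho, Z. Sunberg. Leveraging the value of information in POMDP planning. ICAPS, 2026. arXiv:2604.01434.

[3] E. Hansen, A. Barto, S. Zilberstein. Reinforcement learning for mixed open-loop and closed-loop control. NIPS, 1996.

[4] M. Littman, C. Szepesvári. A generalized reinforcement-learning model: convergence and applications. ICML, 1996.

[5] K. Asadi, M. Littman. An alternative softmax operator for reinforcement learning. ICML, 2017.

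[6] M. Zinkevich, A. Greenwald, M. Littman. Cyclic equilibria in Markov games. NIPS, 2005.

[7] T. O'Donoghue, M. Rabin. Choice and procrastination. *Quarterly Journal of Economics*, 2001.

[8] C. Daskalakis, N. Golowich, K. Zhang. The complexity of Markov equilibrium in stochastic games. COLT, 2023.

[9] Y. Jin, V. Muthukumar, A. Sidford. The complexity of infinite-horizon general-sum stochastic games. ITCS, 2023.

[10] A. Deligkas, J. Fearnley, A. Hollender, T. Melissourgos. Pure-Circuit: strong inapproximability for PPAD. FOCS, 2022.

[11] O. Madani, S. Hanks, A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*, 2003.

[12] B. Chazelle. The dynamics of influence systems. FOCS, 2012. arXiv:1204.3946.

[13] J. P. Gaivão, B. Pires. Multi-dimensional piecewise contractions are asymptotically periodic. arXiv:2405.08444, 2024.

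[14] D. Weitz. Counting independent sets up to the tree threshold. STOC, 2006.

[15] A. Sly. Computational transition at the uniqueness threshold. FOCS, 2010.

[16] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[17] K. Etessami, M. Yannakakis. On the complexity of Nash equilibria and other fixed points. *SIAM Journal on Computing*, 2010.
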